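\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,xspace}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Oh}{\mathcal{O}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}_0}
\newcommand{\nd}{\mathrm{nd}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\QBP}{\textsc{Quadratic Bin Problem}\xspace}
\newcommand{\PBP}{\textsc{Pairwise Bin Problem}\xspace}
\newcommand{\MC}{\textsc{Max $c$-Cut}\xspace}
\newcommand{\CE}{\textsc{Cluster Editing}\xspace}
\newcommand{\LSCE}{\textsc{LS Cluster Editing}\xspace}
\newcommand{\NSW}{\textsc{Nash Social Welfare}\xspace}
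\newcommand{\UBP}{\textsc{Unary Bin Packing}\xspace}
\newcommand{\defproblem}[3]{\par\medskip\noindent\fbox{\begin{minipage}{.97\textwidth}#1\\ \textbf{Input:} #2\\ \textbf{Goal:} #3\end{minipage}}\par\medskip}

\title{Types Suffice: Optimal Partitioning with Nonconvex\\ Pairwise Costs and Arbitrarily Many Bins}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gr\"uttemeier, Morawietz, and Sommer showed that many partitioning problems admit a $k$-flip local search step in $k^{\Oh(\tau)}\cdot|I|^{\Oh(1)}$ time, where $\tau$ is the number of item types. They asked which of these problems can be solved \emph{optimally} in $f(\tau)\cdot|I|^{\Oh(1)}$ time. For graph problems, $\tau$ is the neighborhood diversity. Here the existing integer programming tools do not apply directly, because the bin costs are nonconvex and the number of bins is unbounded.

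We prove a general theorem for this situation. Minimizing the sum of indefinite quadratic bin costs, subject to linear constraints on the total content of the bins, is fixed-parameter tractable in the number of types plus the largest matrix entry. The numbers of items and bins may be encoded in binary. For a single bin, this is the theorem of Lokshtanov and of Zemmer on integer quadratic programming over polytopes. It follows that \CE and \MC with unbounded $c$ are fixed-parameter tractable for the neighborhood diversity alone. More generally, so is every partitioning problem with bounded integer pair costs and few types of items and bins.

We also determine limits of this result. With binary pair costs and multiplicities, the general problem is NP-hard for nine item types, and with unboundedly many kinds of bins it is W[1]-hard. \NSW is W[1]-hard for $\tau$. Finally, the $k$-flip local search version of \CE is W[1]-hard for the neighborhood diversity, so for this parameter it is harder than finding a global optimum.
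\end{abstract}

\section{Introduction}

Many optimization problems ask for a distribution of items to bins such that the total cost of the bins is small. A standard heuristic for them is local search, which repeatedly \emph{flips} an item to another bin. In \emph{parameterized local search}~\cite{FFLRSV12}, up to $k$ items are flipped at once in order to escape poor local optima. Deciding whether such a step exists is usually W[1]-hard for $k$. Gr\"uttemeier, Morawietz, and Sommer~\cite{GMS25} showed that the situation improves when the items fall into $\tau$ \emph{types} of interchangeable items. They solve the local search version of a very general bin problem in $\tau^k\cdot 2^{\Oh(k)}\cdot|I|^{\Oh(1)}$ time and in $k^{\Oh(\tau)}\cdot|I|^{\Oh(1)}$ time.

A partition that $k$ flips cannot improve need not be optimal. Optimality is guaranteed when $k$ is the number $n$ of items, but then the running time is $n^{\Oh(\tau)}\cdot|I|^{\Oh(1)}$. The final question of~\cite{GMS25} is therefore whether the underlying optimization problems are fixed-parameter tractable (FPT) for $\tau$ alone.

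Consider \MC and \CE, where $\tau$ is the neighborhood diversity $\nd$ of the input graph~\cite{L12}. The content of a color class or a cluster is a vector $x\in\N^\tau$, and its cost is an indefinite quadratic function of $x$. Two lines of research treat problems of this shape.

The first line allows many bins but relies on convexity. It includes the integer cone theorem of Goemans and Rothvoss~\cite{GR20} and high-multiplicity $n$-fold programming~\cite{KKLMO23}. Recently, Koana and Kumabe~\cite{KK26} proved that high-multiplicity \textsc{Bin Packing} is FPT in the number of item types, and Jansen, Ohnesorge, and Schumacher~\cite{JOS26} extended this to polyhedral bins with convex costs.

The second line allows indefinite quadratic costs but needs few variables, and hence few bins. Lokshtanov~\cite{L15} and Zemmer~\cite{Z17} showed that integer quadratic programming is FPT in the number of variables plus the largest matrix entry. Ari and Hildebrand improved the running time~\cite{AH26a} and gave a polynomial-time algorithm for polytopes of fixed dimension and arbitrary coefficients~\cite{AH26b}. For the number of variables alone, the problem is W[1]-hard~\cite{H26}. This line yields an FPT algorithm for \MC with the combined parameter $\nd+c$~\cite{GKK22}. To our knowledge, the complexity of both \MC and \CE for $\nd$ alone has been open.

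It does not suffice to show that an optimal partition has few distinct bin contents. The contents and their multiplicities are both unknown, so the resulting program has bilinear constraints and a cubic objective.

\paragraph{Our Contributions.}
In the first part (Section~\ref{sec:framework}), we define the \QBP, which has indefinite quadratic costs \emph{and} arbitrarily many bins. Our main result (Theorem~\ref{thm:main}) solves it in
\[
2^{(2t\alpha)^{\Oh(t^2)}}\cdot|I|^{\Oh(1)}
\]
time. Here $t$ is the number of types and $\alpha$ bounds the entries of the cost matrix and of the constraint matrix. All other numbers are unrestricted and encoded in binary.

The algorithm reduces the problem to boundedly many \emph{convex} integer programs. We show that all but boundedly many bins of an optimal solution lie in regions where the cost is convex, and that all bins have almost the same marginal costs. We guess the differences of the marginal costs. This ties the nonconvex bins by linear equations to a bounded number of convex bins. The key step (Lemma~\ref{lem:convex}) shows that, if this number is chosen suitably, the curvature of the tied convex bins outweighs that of the nonconvex ones.

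Several other ingredients come from earlier work. Guessing bounded directional derivatives is the idea behind~\cite{L15,Z17}, and negative curvature is excluded by symmetric perturbations in~\cite{AH26b}. Our midpoint argument is that of Eisenbrand and Shmonin~\cite{ES06}. Describing the bins of one residue class by their number and their sum follows~\cite{KK26,JOS26}.

\begin{table}[t]
\centering\small
\caption{The six problems from the overview table of~\cite{GMS25}, parameterized by $\tau$ alone. The last row concerns $k$-flip local search with unbounded $k$.}
\label{tab:results}
\medskip
\begin{tabular}{llll}
Problem & Parameter $\tau$ & Complexity & Source\\ \hline
\MC & neighborhood diversity & FPT & Theorem~\ref{thm:maxcut}\\
\CE & neighborhood diversity & FPT & Theorem~\ref{thm:ce}\\
\textsc{Vertex Cover} & neighborhood diversity & FPT & \cite{K13}\\
\NSW & distinct items & W[1]-hard & Theorem~\ref{thm:nsw}\\
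\textsc{Multi Knapsack} & distinct items & W[1]-hard & \cite{KZ20}\\
\textsc{Vector Bin Packing} & & & \\
\quad individual capacities & distinct vectors & W[1]-hard & \cite{KZ20}\\
\quad equal capacities, no overload & distinct vectors & FPT & \cite{JOS26}\\ \hline
\LSCE & neighborhood diversity & W[1]-hard & Theorem~\ref{thm:ls}
\end{tabular}
\end{table}

In the second part (Section~\ref{sec:applications}), we apply the main result to all problems in which a bin pays for its items and for its pairs of items. In particular, \MC and \CE are FPT for $\nd$. Under standard assumptions, neither result extends to clique-width: \textsc{Max Cut} is W[1]-hard for this parameter~\cite{FGLS14}, and \CE is NP-hard on cographs~\cite{LLL25}.

In the third part (Section~\ref{sec:hardness}), we show that the general result needs both bounded pair costs and few kinds of bins. We then prove that local search for \CE is W[1]-hard for $\nd$, and that the exponent in the $k^{\Oh(\nd)}\cdot n^{\Oh(1)}$-time algorithm of~\cite{GMS25} is optimal under the Exponential Time Hypothesis (ETH). Finally, we derive from a scheduling reduction of Kouteck\'y and Zink~\cite{KZ20} that \NSW is W[1]-hard for $\tau$. Together with earlier work, this classifies all problems in Table~\ref{tab:results}.

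\section{Preliminaries}

For integers $a\le b$, we write $[a,b]$ for $\{a,a+1,\dots,b\}$. The $j$th unit vector is $e_j$, and $\supp(x)$ is the set of nonzero coordinates of $x$. For $F\subseteq[1,t]$, we let $\R^F:=\{x\in\R^t\mid\supp(x)\subseteq F\}$. The encoding length of an instance is $|I|$.

Two vertices $u$ and $v$ of a graph are in the same \emph{neighborhood class} if $N(u)\setminus\{v\}=N(v)\setminus\{u\}$. The number of classes is the \emph{neighborhood diversity} $\nd$. The classes can be computed in polynomial time. Each class is a clique or an independent set, and between two classes there are all edges or none~\cite{L12}.

We use three facts from linear algebra. Let $M$ be an integer matrix with $\rho$ rows whose minors have absolute value at most $H\ge1$. By Cramer's rule, the kernel of $M$ has a basis of integer vectors $h$ with $\|h\|_\infty\le H$. For the same reason, every solvable system $Mx=b$ has a real solution with $\|x\|_\infty\le\rho H\|b\|_\infty$. Finally, the absolute value of a determinant is at most the product of the $1$-norms of its rows.

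A \emph{strong separation oracle} for a convex set $\mathcal{C}$ receives a rational point $y$. It either confirms $y\in\mathcal{C}$ or returns a vector $a$ with $a^\top x<a^\top y$ for all $x\in\mathcal{C}$. We use the oracle version of Lenstra's algorithm.

\begin{theorem}[{see \cite[Section~6.7]{GLS88} and \cite[Chapter~7]{D12}}]\label{thm:lenstra}
Let $\mathcal{C}\subseteq\R^N$ be a closed convex set contained in the ball of radius $2^L$ around the origin. Suppose that $\mathcal{C}$ has a strong separation oracle whose running time is polynomial in $L$ and the length of the query. Then one can find a point of $\mathcal{C}\cap\Z^N$, or decide that there is none, in $2^{N^{\Oh(1)}}\cdot L^{\Oh(1)}$ time.
\end{theorem}

\section{Optimal Partitioning with Quadratic Costs}\label{sec:framework}

We first define the general problem. We then study the structure of its optimal solutions, and finally we describe the algorithm.

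\subsection{The Quadratic Bin Problem}

There are $t$ types of items and $\sigma$ \emph{kinds} of bins. A bin of kind $s$ accepts the types in a set $I_s$. Its \emph{content} is a vector $x\in\N^t$ with $\supp(x)\subseteq I_s$.

\defproblem{\QBP}
{A symmetric matrix $A\in\Z^{t\times t}$, a vector $\beta\in\Z^t$, sets $I_1,\dots,I_\sigma\subseteq[1,t]$, a number $b_s\ge1$ of bins for every kind $s$, and an integer system $Cz=d$ such that $\{z\in\R^t\mid z\ge0,\ Cz=d\}$ is bounded.}
{Choose a content $x_i$ for every bin $i$ such that $z:=\sum_i x_i$ satisfies $Cz=d$ and $\sum_i q(x_i)$ is minimal, where $q(x):=x^\top Ax+\beta^\top x$.}

All numbers are encoded in binary. A solution is reported by listing, for each kind, the contents that occur together with their multiplicities. Different kinds can be given different cost functions by using disjoint sets $I_s$; see Section~\ref{sec:applications}.

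After merging kinds with the same set $I_s$, we have $\sigma\le2^t$. By Gaussian elimination, we either find that $Cz=d$ is inconsistent or can delete all but at most $t$ of its rows. Let $\alpha\ge1$ be an integer that bounds the absolute values of the entries of $A$ and $C$. We set
\[
\Delta:=(t\alpha)^t,\qquad \Gamma:=4t\alpha\Delta,\qquad T:=4^t(2\Gamma+1)^t.
\]
All minors of $A$ and of $C$ have absolute value at most $\Delta$. With the gradient $g(x):=2Ax+\beta$, we have
\begin{equation}\label{eq:taylor}
q(x+v)=q(x)+g(x)^\top v+v^\top Av.
\end{equation}

\subsection{Patterns and Prices in Optimal Solutions}

For every $F\subseteq[1,t]$, we fix a basis $(v_k)_{k\in F}$ of $\R^F$ as follows. Let $B\subseteq F$ be inclusion-wise maximal such that the principal submatrix $A[B]$ is positive definite; $B$ may be empty. Let $B_k:=\{l\in B\mid l<k\}$ for $k\in B$, and let $B_k:=B$ for $k\in F\setminus B$. Define
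\[
v_k:=2\det(A[B_k])\cdot\bigl(e_k-A[B_k]^{-1}A[B_k,k]\bigr).
\]
Here $A[B_k,k]$ is the $k$th column of $A$ restricted to the rows $B_k$, the subtracted vector is padded with zeros, and the empty determinant is $1$.

These vectors form a triangular system with nonzero diagonal, so they are a basis of $\R^F$. By construction, $(Av_k)_l=0$ for all $l\in B_k$. By Cramer's rule, $v_k\in2\Z^t$ and $\|v_k\|_\infty\le2\Delta$. In particular,
\begin{equation}\label{eq:basis}
\sum_{k\in F}\|v_k\|_\infty\le\Gamma\qquad\text{and}\qquad\|Av_k\|_\infty\le\Gamma.
\end{equation}
We write $\omega_k:=v_k^\top Av_k$. The set $F$ to which $v_k$ and $\omega_k$ belong will be clear from the context.

The pattern of a bin records its small entries exactly and its large entries modulo the lattice generated by this basis.

\begin{definition}
A \emph{pattern} is a triple $\pi=(s,F,r)$ of a kind $s$, a set $F\subseteq[1,t]$, and a vector $r\in[-\Gamma,\Gamma]^t$ such that $S:=F\cup\supp(r)$ is contained in $I_s$. We also write $s_\pi$, $F_\pi$, $r_\pi$, and $S_\pi$.

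Consider a bin of kind $s$ with content $x$. Let $F:=\{j\mid x_j\ge\Gamma\}$ and write $\sum_{j\in F}x_je_j=\sum_{k\in F}\xi_kv_k$ with $\xi_k\in\R$. The \emph{pattern of the bin} is $(s,F,r)$ with $r:=x-\sum_{k\in F}\lfloor\xi_k\rfloor v_k$.
\end{definition}

By~\eqref{eq:basis}, the pattern of a bin is indeed a pattern, and it satisfies $S=\supp(x)$. There are at most $T$ patterns.

\begin{definition}
A pattern is \emph{tame} if for all distinct $k,l\in F$ we have $v_k^\top Av_l=0$, and for every $k\in F$ either $\omega_k>0$, or $\omega_k=0$ and $(Av_k)_j=0$ for all $j\in S$.
\end{definition}

For a tame pattern, the cost is convex along $\R^F$. Moreover, no marginal cost of a type in $S$ can change without a corresponding amount of curvature.

\begin{proposition}\label{prop:tame}
Let $\pi$ be tame and let $\delta\in\R^{F_\pi}$. Then $\delta^\top A\delta\ge0$, and $(A\delta)_j^2\le t\Gamma^2\cdot\delta^\top A\delta$ for all $j\in S_\pi$.
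\end{proposition}

\begin{proof}
Write $\delta=\sum_k\xi_kv_k$. Since the $\omega_k$ are nonnegative integers, $\delta^\top A\delta=\sum_k\omega_k\xi_k^2\ge\sum_{k:\,\omega_k>0}\xi_k^2$. For $j\in S_\pi$, tameness and~\eqref{eq:basis} give $|(A\delta)_j|\le\Gamma\sum_{k:\,\omega_k>0}|\xi_k|$. The Cauchy--Schwarz inequality completes the proof.
\end{proof}

\begin{lemma}\label{lem:structure}
Every feasible instance has an optimal solution in which
\begin{enumerate}
\item[(a)] every pattern shared by at least two bins is tame, and
\item[(b)] bins with the same pattern have the same content.
\end{enumerate}
\end{lemma}

\begin{proof}
There are finitely many solutions. Among the optimal ones, take one that minimizes $\sum_i\|x_i\|_2^2$. Let $x$ and $x'$ be the contents of two bins with the same pattern $(s,F,r)$.

(a) Let $v\in\Z^t$ satisfy $\supp(v)\subseteq S$, $|v_j|\le\Gamma$ for $j\in F$, and $|v_j|\le1$ for $j\in S\setminus F$. We may replace $(x,x')$ by $(x+v,x'-v)$ or by $(x-v,x'+v)$. By~\eqref{eq:taylor}, the two changes in cost add up to $4v^\top Av$. Hence $v^\top Av\ge0$ for every such $v$.

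Since $(Av_k)_l=0$ for $l\in B_k$, we have $v_k^\top Av_l=0$ whenever $k\ne l$ and at least one of $k$ and $l$ is in $B$. For $k\in B$, we have $\omega_k>0$. For $k\in F\setminus B$, we have $\omega_k\le0$, as otherwise $A[B\cup\{k\}]$ would be positive definite. Choosing $v=v_k$ shows that $\omega_k=0$.

For distinct $k,l\in F\setminus B$, choosing $v=v_k\pm v_l$ now gives $v_k^\top Av_l=0$. Thus, for $k\in F\setminus B$, the vector $Av_k$ is orthogonal to a basis of $\R^F$, so $(Av_k)_j=0$ for $j\in F$. For $j\in S\setminus F$, choosing $v=e_j\pm\alpha v_k$ gives $A_{jj}\pm2\alpha(Av_k)_j\ge0$. Since $A_{jj}\le\alpha$, the integer $(Av_k)_j$ is zero.

(b) The vector $x-x'$ is an integer combination of the $v_k$, so it lies in $2\Z^t\cap\R^F$. Hence both bins can receive the content $(x+x')/2$. This changes the cost by $-\frac12(x-x')^\top A(x-x')$, which is at most $0$ by~(a). If $x\neq x'$, it also decreases $\sum_i\|x_i\|_2^2$, a contradiction.
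\end{proof}

We next show that the marginal costs in an optimal solution are described, up to bounded errors, by one vector of \emph{prices}. For every $P\subseteq[1,t]$, fix a basis $H_P$ of $\{h\in\R^P\mid Ch=0\}$ that consists of integer vectors with $\|h\|_\infty\le\Delta$.

\begin{lemma}\label{lem:prices}
Consider an optimal solution with total content $z$, and let $P:=\{j\mid z_j\ge\Gamma\}$. There is a vector $\lambda\in\Z^t$ with $\supp(\lambda)\subseteq\supp(z)$ such that
\begin{enumerate}
\item[(a)] $g(x_i)_j-\lambda_j\in[0,2\alpha]$ for every bin $i$ and every $j\in\supp(x_i)$, and
\item[(b)] $|\lambda^\top h|\le\Gamma^2$ for every $h\in H_P$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $j\in\supp(z)$, let $\lambda_j$ be the minimum of $g(x_i)_j$ over the bins $i$ that contain type $j$. Moving one item of type $j$ from such a bin $i$ to another such bin $i'$ changes the cost by $g(x_{i'})_j-g(x_i)_j+2A_{jj}$. This change is nonnegative, which proves~(a).

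Let $h\in H_P$. Since $z_j\ge\Gamma\ge|h_j|$ for $j\in P$, we can change the total content from $z$ to $z+h$ by inserting or removing $\|h\|_1$ items, each in a bin that already contains its type. The result is feasible. By~\eqref{eq:taylor} and~(a), the cost changes by at most
\[
\lambda^\top h+2\alpha\|h\|_1+\alpha\|h\|_1^2\le\lambda^\top h+3\alpha(t\Delta)^2\le\lambda^\top h+\Gamma^2.
\]
Thus $\lambda^\top h\ge-\Gamma^2$. The same argument applies to $-h$.
\end{proof}

\subsection{Algorithmic Results for the Quadratic Bin Problem}

\begin{theorem}\label{thm:main}
The \QBP can be solved in $2^{(2t\alpha)^{\Oh(t^2)}}\cdot|I|^{\Oh(1)}$ time.
\end{theorem}

\emph{Intuition.} Suppose that one bin has the concave cost $-y^2/10$ and that many bins have the convex cost $x^2$, in both cases up to linear terms. If we prescribe the difference of the marginal costs, then a change of $y$ by $\delta$ forces a change of $x$ by $-\delta/10$. The concave bin together with $K$ convex bins of equal content then has the quadratic term $(-1/10+K/100)\delta^2$. This is convex for $K\ge10$.

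Accordingly, we describe a guessed, bounded number of bins of each pattern by one common content. The remaining \emph{bulk} bins of the pattern are described only by their number and their sum. We first derive the cost of the bulk bins.

For real numbers $m\ge1$ and $w$, let
\[
\psi(m,w):=\max_{\nu\in\Z}\ \bigl((2\nu+1)w-\nu(\nu+1)m\bigr).
\]
The term for $\nu$ exceeds the term for $\nu-1$ by $2(w-\nu m)$. So the maximum is attained at $\nu=\lfloor w/m\rfloor$. As a maximum of linear functions, $\psi$ is convex. Furthermore, $\xi^2=(2\nu+1)\xi-\nu(\nu+1)$ for $\xi\in\{\nu,\nu+1\}$. Hence
\begin{equation}\label{eq:psi}
\sum_{i=1}^m\xi_i^2=\psi(m,w)\quad\text{whenever }\xi_1,\dots,\xi_m\in\{\lfloor w/m\rfloor,\lfloor w/m\rfloor+1\}\text{ have sum }w.
\end{equation}
For a tame pattern $\pi=(s,F,r)$, a number $m\ge1$, and $w=(w_k)_{k\in F}$, define
\[
X_\pi(m,w):=mr+\sum_{k\in F}w_kv_k,\qquad
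\Phi_\pi(m,w):=m\,q(r)+\sum_{k\in F}\bigl(w_k\,g(r)^\top v_k+\omega_k\,\psi(m,w_k)\bigr).
\]
The function $X_\pi$ is linear with values in $\R^{S_\pi}$. The function $\Phi_\pi$ is convex, since all $\omega_k$ are nonnegative.

We next specify what is guessed. Let $K_0:=T^{4tT}$, and let $K_{i+1}:=K_i^{t+1}$ for $i\in[0,t]$.

\begin{definition}
A \emph{blueprint} consists of
\begin{itemize}
\item a set $\Pi$ of patterns and a subset $\Pi^*\subseteq\Pi$ of tame patterns,
\item numbers $c_\pi\in[1,K_{t+1}]$ and $\varepsilon_{\pi,j}\in[0,2\alpha]$ for $\pi\in\Pi$ and $j\in S_\pi$, and
\item a set $P\subseteq[1,t]$ and numbers $\gamma_h\in[-\Gamma^2,\Gamma^2]$ for $h\in H_P$.
\end{itemize}
\end{definition}

The \emph{program} of a blueprint has the integer variables $\lambda\in\Z^t$, $y_\pi\in\Z^t$ for $\pi\in\Pi$, and $m_\pi$ and $w_\pi=(w_{\pi,k})_{k\in F_\pi}$ for $\pi\in\Pi^*$. We abbreviate $X_\pi:=X_\pi(m_\pi,w_\pi)$. The program minimizes
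\[
\sum_{\pi\in\Pi}c_\pi\,q(y_\pi)+\sum_{\pi\in\Pi^*}\Phi_\pi(m_\pi,w_\pi)
\]
subject to the following linear constraints.
\begin{enumerate}
\item[(P1)] $y_\pi\ge0$ and $(y_\pi)_j=(r_\pi)_j$ for all $\pi\in\Pi$ and $j\notin F_\pi$.
\item[(P2)] $m_\pi\ge1$ and $(X_\pi)_j\ge\Gamma m_\pi$ for all $\pi\in\Pi^*$ and $j\in F_\pi$.
\item[(P3)] $C\bigl(\sum_{\pi\in\Pi}c_\pi y_\pi+\sum_{\pi\in\Pi^*}X_\pi\bigr)=d$.
\item[(P4)] $\sum_{\pi\in\Pi:\,s_\pi=s}c_\pi+\sum_{\pi\in\Pi^*:\,s_\pi=s}m_\pi=b_s$ for every kind $s$.
\item[(P5)] $g(y_\pi)_j=\lambda_j+\varepsilon_{\pi,j}$ for all $\pi\in\Pi$ and $j\in S_\pi$.
\item[(P6)] $\lambda^\top h=\gamma_h$ for all $h\in H_P$, and $\lambda_j=0$ for all $j\notin\bigcup_{\pi\in\Pi}S_\pi$.
\end{enumerate}

\begin{lemma}\label{lem:sound}
A feasible integer point of the program of any blueprint can be turned, in time polynomial in $T$ and $|I|$, into a solution whose cost equals the objective value of the point.
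\end{lemma}

\begin{proof}
For every $\pi\in\Pi$, we give the content $y_\pi$ to $c_\pi$ bins of kind $s_\pi$. By (P1), $y_\pi$ is nonnegative and supported in $S_\pi\subseteq I_{s_\pi}$.

For every $\pi=(s,F,r)\in\Pi^*$, we fill $m:=m_\pi$ further bins of kind $s$. Write $w:=w_\pi$. For $i\in[1,m]$ and $k\in F$, let $\xi_{i,k}:=\lfloor w_k/m\rfloor+1$ if $i\le(w_k\bmod m)$, and let $\xi_{i,k}:=\lfloor w_k/m\rfloor$ otherwise. The $i$th bin receives $x_i:=r+\sum_{k\in F}\xi_{i,k}v_k$.

These integer vectors are supported in $S_\pi$ and have sum $X_\pi$. Outside $F$, they agree with $r$ and thus with $y_\pi\ge0$. On $F$, they are nonnegative by (P2), since $\|x_i-X_\pi/m\|_\infty\le\Gamma$ by~\eqref{eq:basis}. By~\eqref{eq:taylor} and tameness,
\[
q(x_i)=q(r)+\sum_{k\in F}\bigl(\xi_{i,k}\,g(r)^\top v_k+\omega_k\xi_{i,k}^2\bigr).
\]
By~\eqref{eq:psi}, these costs add up to $\Phi_\pi(m,w)$. The sequence $x_1,\dots,x_m$ changes at most $t$ times, so it can be listed with multiplicities. The whole assignment is a solution by (P3) and (P4).
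\end{proof}

A \emph{direction} of a blueprint is a real solution of the homogeneous system that belongs to the equations among (P1)--(P6). We write $\delta_\pi$ for its component corresponding to $y_\pi$. We call the blueprint \emph{convex} if every direction satisfies
\begin{equation}\label{eq:convex}
\sum_{\pi\in\Pi}c_\pi\,\delta_\pi^\top A\delta_\pi\ge0.
\end{equation}
In this case, the objective is convex on the polyhedron defined by (P1)--(P6). The next lemma is the core of the proof.

\begin{lemma}\label{lem:convex}
For every feasible instance, there is a convex blueprint whose program has a feasible integer point with objective value equal to the optimal cost.
\end{lemma}

\begin{proof}
Take an optimal solution as in Lemma~\ref{lem:structure}. Let $\Pi$ be the set of its patterns, and suppose that $N_\pi$ bins have pattern $\pi$ and content $y_\pi$. Take $P$ and $\lambda$ from Lemma~\ref{lem:prices}, and set $\varepsilon_{\pi,j}:=g(y_\pi)_j-\lambda_j$ and $\gamma_h:=\lambda^\top h$.

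\emph{Choice of the threshold.} For $i\in[0,t+1]$, let $J_i$ be the union of all $S_\pi$ with $N_\pi>K_i$. These are $t+2$ nested subsets of $[1,t]$, so $J_i=J_{i+1}$ for some $i\le t$. For this $i$, let $J:=J_i$ and $K:=K_i$. We complete the blueprint by
\[
c_\pi:=\min(N_\pi,K^{t+1}),\qquad\Pi^*:=\{\pi\in\Pi\mid N_\pi>K^{t+1}\}.
\]
Call $\pi$ \emph{rare} if $N_\pi\le K$. Every pattern that is not rare is tame and satisfies $S_\pi\subseteq J$. In particular, this holds for the patterns in $\Pi^*$. By the choice of $i$, the sets $S_\pi$ with $\pi\in\Pi^*$ cover $J$. Finally, $F_\pi\subseteq P$ for all $\pi\in\Pi$, and $J\subseteq P$ because $K\ge\Gamma$.

\emph{A feasible point.} For $\pi\in\Pi^*$, write $y_\pi=r_\pi+\sum_k\xi_kv_k$ with integers $\xi_k$. Set $m_\pi:=N_\pi-c_\pi$ and $w_{\pi,k}:=m_\pi\xi_k$. Then $X_\pi=m_\pi y_\pi$ and $\Phi_\pi(m_\pi,w_\pi)=m_\pi q(y_\pi)$. Hence (P1)--(P6) hold, and the objective value is the optimal cost.

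\emph{Convexity.} Consider a direction, and let $2\mu$ be its component corresponding to $\lambda$. By (P1) and (P5), we have $\delta_\pi\in\R^{F_\pi}$ and $(A\delta_\pi)_j=\mu_j$ for all $\pi\in\Pi$ and $j\in S_\pi$. In the homogeneous version of (P3), all summands that do not belong to rare patterns lie in $\R^J$. Let $-u$ be their sum. Then the triple $((\delta_\pi)_{\pi\text{ rare}},\mu,u)$, with $\delta_\pi\in\R^{F_\pi}$, $\mu\in\R^t$, and $u\in\R^J$, solves the system
\begin{align}
(A\delta_\pi)_j&=\mu_j&&\text{for all rare $\pi$ and all }j\in S_\pi,\label{eq:s1}\\
\mu^\top h&=0&&\text{for all }h\in H_P,\label{eq:s2}\\
C\Bigl(\sum_{\pi\text{ rare}}c_\pi\delta_\pi-u\Bigr)&=0.\label{eq:s3}
\end{align}
Let $\Lambda:=\sum_{\pi\text{ rare}}c_\pi\,\delta_\pi^\top A\delta_\pi$ and $M:=\max_{j\in J}|\mu_j|$, where $M:=0$ if $J=\emptyset$. The following claim bounds the curvature of the rare patterns by the change of the prices \emph{on $J$ only}.

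\begin{claim}\label{cl:rare}
$|\Lambda|\le T^{3tT+t+4}\,K^t\,M^2$.
\end{claim}

\begin{proof}[Proof of the claim]
Let $(\delta',\mu',u')$ be any solution of \eqref{eq:s1}--\eqref{eq:s3} with $\delta'_\pi\in\R^{F_\pi}$ and $u'\in\R^J$. The vector $\sum_{\pi\text{ rare}}c_\pi\delta'_\pi-u'$ lies in $\R^P$ and in the kernel of $C$. By~\eqref{eq:s2}, it is orthogonal to $\mu$. With~\eqref{eq:s1}, we obtain
\[
\sum_{\pi\text{ rare}}c_\pi\,(\delta'_\pi)^\top A\delta_\pi=\mu^\top\sum_{\pi\text{ rare}}c_\pi\delta'_\pi=\mu^\top u'.
\]
Taking the two solutions to be equal gives $\Lambda=\mu^\top u$. Exchanging their roles gives $\mu^\top u'=(\mu')^\top u$, since $A$ is symmetric. If $\mu'$ agrees with $\mu$ on $J$, then $u\in\R^J$ implies
\begin{equation}\label{eq:swap}
\Lambda=\mu^\top u=(\mu')^\top u=\mu^\top u'.
\end{equation}

It remains to find a short solution of this form. In \eqref{eq:s1}--\eqref{eq:s3}, we treat the values $\mu_j$ with $j\in J$ as constants. This gives a solvable system with an integer coefficient matrix and at most $tT+2t\le3tT$ rows. The rows from~\eqref{eq:s1} and~\eqref{eq:s2} have $1$-norm at most $\Gamma$. The at most $t$ rows from~\eqref{eq:s3} have $1$-norm at most $t\alpha(TK+1)\le\Gamma TK$. So all minors have absolute value at most $\Gamma^{3tT}(TK)^t$. The right-hand sides have absolute value at most $\Gamma M$. Using $3t\le T$ and $\Gamma\le T$, we get a solution with
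\[
\|u'\|_\infty\le3tT\cdot\Gamma^{3tT}(TK)^t\cdot\Gamma M\le T^{3tT+t+3}K^tM.
\]
Since $u'\in\R^J$, equation~\eqref{eq:swap} gives $|\Lambda|\le tM\|u'\|_\infty$, and the claim follows.
\end{proof}

By Proposition~\ref{prop:tame}, every pattern that is not rare contributes a nonnegative term to~\eqref{eq:convex}. If $M=0$, then $\Lambda=0$ and we are done. Otherwise, choose $j\in J$ with $|\mu_j|=M$, and choose $\pi\in\Pi^*$ with $j\in S_\pi$. By Proposition~\ref{prop:tame} and $K\ge K_0$, this one pattern contributes
\[
c_\pi\,\delta_\pi^\top A\delta_\pi\ \ge\ \frac{K^{t+1}M^2}{t\Gamma^2}\ \ge\ T^{4tT-3}K^tM^2.
\]
Since $tT\ge t+7$, this is at least $|\Lambda|$ by Claim~\ref{cl:rare}. Thus~\eqref{eq:convex} holds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Algorithm.} We enumerate all blueprints. For each, we compute a basis of its space of directions and test by Gaussian elimination whether the form in~\eqref{eq:convex} is positive semidefinite on that space. We solve the program of every convex blueprint and apply Lemma~\ref{lem:sound} to the best point found. If no point is found, we report infeasibility. This is correct by Lemmas~\ref{lem:sound} and~\ref{lem:convex}.

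\emph{Solving one program.} Since $(t+1)^{t+1}\le T$, we have $\log K_{t+1}=T^{\Oh(1)}$. So a program has $\Oh(tT)$ variables and encoding length $(T|I|)^{\Oh(1)}$.

At each real feasible point, the vectors $c_\pi y_\pi$ and $X_\pi$ are nonnegative, and their sum lies in the polytope $\{z\ge0\mid Cz=d\}$. The $m_\pi$ are bounded by (P2) and (P4). The remaining variables $w_\pi$ and $\lambda$ are determined by these through linear equations. Therefore, all feasible points and their objective values have norm at most $2^L$ for a computable $L=(T|I|)^{\Oh(1)}$.

For a convex blueprint and an integer $\theta$, the real feasible points with objective value at most $\theta$ form a closed convex set. A query point that violates a linear constraint is separated by this constraint. A feasible query point with value above $\theta$ is separated by the gradient of the objective, where each term $\psi$ is replaced by a linear piece that attains the maximum at the query point. This is valid because the objective is convex on the feasible polyhedron. As the objective is integral on integer points, binary search over $\theta$ and Theorem~\ref{thm:lenstra} solve the program in $2^{T^{\Oh(1)}}\cdot|I|^{\Oh(1)}$ time.

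\emph{Running time.} The number of blueprints is at most
\[
3^T\cdot K_{t+1}^T\cdot(2\alpha+1)^{tT}\cdot2^t\cdot(2\Gamma^2+1)^t=2^{T^{\Oh(1)}}.
\]
The stated bound follows from $T=(2t\alpha)^{\Oh(t^2)}$.
\end{proof}

\section{Applications of the Framework}\label{sec:applications}

We first treat a general class of partitioning problems and then specialize it to graphs. Each proof gives a construction and the correspondence between solutions.

\subsection{Partitioning with Pairwise Costs}

\defproblem{\PBP}
{A number $n_j$ of items for every type $j\in[1,\tau]$, and for every kind $s\in[1,\sigma]$ a number $b_s$ of bins, a symmetric matrix $W^s\in\Z^{\tau\times\tau}$, and a vector $u^s\in\Z^\tau$.}
{Distribute all items to the bins at minimum total cost. A bin of kind $s$ pays $u^s_j$ for each of its items of type $j$, and $W^s_{jj'}$ for each unordered pair of its items whose types are $j$ and $j'$.}

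Again, numbers are encoded in binary, and bins may stay empty. With explicitly listed items and bins, this is the \textsc{Generalized Bin Problem} of~\cite{GMS25} for bin evaluations that are sums over items and pairs of items.

\begin{theorem}\label{thm:pairwise}
Let $\alpha\ge1$ bound the absolute values of the entries of all $W^s$. The \PBP can be solved in $2^{(2\sigma\tau\alpha)^{\Oh(\sigma^2\tau^2)}}\cdot|I|^{\Oh(1)}$ time.
\end{theorem}

\begin{proof}
\emph{1. Construction.} We use the $t:=\sigma\tau$ types $(s,j)$ and set $I_s:=\{s\}\times[1,\tau]$. The matrix $A$ is block diagonal with blocks $W^1,\dots,W^\sigma$, and $\beta_{(s,j)}:=2u^s_j-W^s_{jj}$. The constraints are $\sum_sz_{(s,j)}=n_j$ for $j\in[1,\tau]$.

\emph{2. Solution Correspondence.} The solutions of the two instances correspond to each other. A bin of kind $s$ with $x_j$ items of each type $j$ pays
\[
\sum_{j<j'}W^s_{jj'}x_jx_{j'}+\sum_jW^s_{jj}\binom{x_j}{2}+\sum_ju^s_jx_j,
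\]
which is half of its cost under $q$. Hence Theorem~\ref{thm:main} applies.
\end{proof}

\subsection{Max \texorpdfstring{$c$}{c}-Cut}

In \MC, the input is an $n$-vertex graph and a number $c$. The goal is a coloring of the vertices with at most $c$ colors that maximizes the number of edges whose endpoints have different colors.

\begin{theorem}\label{thm:maxcut}
\MC can be solved in $2^{(2\,\nd)^{\Oh(\nd^2)}}\cdot(\log n)^{\Oh(1)}+n^{\Oh(1)}$ time, where $c\le n$ is part of the input.
\end{theorem}

\begin{proof}
\emph{1. Construction.} The items are the vertices and the types are the neighborhood classes. There are $c$ bins of one kind. A pair of vertices costs $1$ if it is an edge and $0$ otherwise, which depends only on the two classes. Single items cost nothing. The instance has $\Oh(\nd^2\log n)$ bits.

\emph{2. Solution Correspondence.} The total cost is the number of monochromatic edges. We apply Theorem~\ref{thm:pairwise} with $\sigma=\alpha=1$ and expand the result to a coloring.
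\end{proof}

\subsection{Cluster Editing}

In \CE, the goal is to turn a graph $G=(V,E)$ into a disjoint union of cliques by a minimum number of edge insertions and deletions. The \emph{score} of a partition of $V$ into clusters is the number of edges inside clusters minus the number of non-edges inside clusters. Turning the clusters into the cliques requires $|E|$ minus the score many modifications.

\begin{theorem}\label{thm:ce}
\CE can be solved in $2^{(2\,\nd)^{\Oh(\nd^2)}}\cdot(\log n)^{\Oh(1)}+n^{\Oh(1)}$ time. The same holds if the input contains an upper bound $c\le n$ on the number of clusters.
\end{theorem}

\begin{proof}
\emph{1. Construction.} We proceed as for Theorem~\ref{thm:maxcut}, with $c:=n$ if no bound is given. Now an edge costs $-1$ and a non-edge costs $1$.

\emph{2. Solution Correspondence.} The total cost is the negative of the score.
\end{proof}

The same argument covers weighted graphs whose weight matrix has small rank.

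\begin{corollary}
Let $W\in[-\alpha,\alpha]^{n\times n}$ be a symmetric matrix of rank $\rho$, and let $c\le n$. Partitioning $[1,n]$ into at most $c$ parts so as to minimize the total weight of the pairs inside the parts is FPT for $\rho+\alpha$.
\end{corollary}

\begin{proof}
A row of $W$ is determined by its entries in a column basis. So there are at most $(2\alpha+1)^\rho$ distinct rows, and we use them as types in Theorem~\ref{thm:pairwise}.
\end{proof}

\section{Intractability Results}\label{sec:hardness}

Several of our reductions start from \UBP. The input consists of positive integers $a_1,\dots,a_m$, a capacity $B$, and a number $\kappa\ge2$, all in unary. The question is whether the $a_i$ can be split into $\kappa$ groups of sum at most $B$. After adding items of size one, we may assume that $\sum_ia_i=\kappa B$. The problem is W[1]-hard for $\kappa$~\cite{JKMS13}, and it has no $|I|^{o(\kappa)}$-time algorithm unless the ETH fails~\cite{BDW26}.

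\subsection{Many Kinds of Bins and Large Pair Costs}

We show that neither $\sigma$ nor $\alpha$ can be dropped from the parameter in Theorem~\ref{thm:pairwise}.

\begin{proposition}
The \PBP is W[1]-hard for $\tau$, even if $\alpha=3$ and all numbers are encoded in unary.
\end{proposition}

\begin{proof}
Given an instance of \UBP, create $B$ items of each of $\kappa$ types. For every $i\in[1,m]$, create one bin. In this bin, an item costs $1-2a_i$, a pair of equal types costs $2$, and a pair of distinct types costs $3$. A content $x$ then costs
\[
\Bigl(\sum_jx_j-a_i\Bigr)^2+\sum_{j<j'}x_jx_{j'}-a_i^2.
\]
This is at least $-a_i^2$, with equality if and only if $x=a_ie_j$ for some $j$. So the optimum is $-\sum_ia_i^2$ if and only if a packing exists.
\end{proof}

For a fixed number of types and kinds, large coefficients are harmless if the costs are convex~\cite{JOS26}, or if the number of bins is also fixed~\cite{AH26b}. The next result rules out a common generalization of these two facts, unless $\mathrm{P}=\mathrm{NP}$. We use the solutions of a Pell-type equation as the addresses of a table that is stored in one rational number.

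\begin{theorem}\label{thm:pell}
The \PBP is NP-hard, even if $\tau=9$ and $\sigma=2$.
\end{theorem}

\begin{proof}
Given $a_1,\dots,a_N,b,\Theta\in\N$ with $b\ge1$, it is NP-hard to decide whether $\Theta$ is a sum of exactly $b$ of the numbers $a_i$, with repetitions allowed. This follows from the NP-hardness of \textsc{Unbounded Subset Sum}~\cite{L75} by adding the number $0$ and setting $b:=\Theta$.

\emph{The table.} Let $K:=1+\max_ia_i$ and $D:=K+2$. Define $p_0:=0$, $p_1:=1$, and $p_{i+1}:=Dp_i-p_{i-1}$. Then $p_{i+1}\ge(K+1)p_i$ for all $i\ge1$.

We choose integers $c_i\equiv a_i\pmod K$ with $c_1:=a_1$ such that the real intervals $\{\xi\mid c_i\le p_i\xi<c_i+1\}$ are nested. This is possible: after multiplication by $p_{i+1}$, the $i$th interval has length at least $K+1$, so it contains $K$ consecutive half-open unit intervals with integer endpoints. All these numbers can be computed in polynomial time, and
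\begin{equation}\label{eq:table}
\lfloor c_Np_i/p_N\rfloor=c_i\qquad\text{for all }i\in[1,N].
\end{equation}

Let $f(u,v):=u^2-Duv+v^2$. Consider the following equations in the nine variables $u,v,h,a,\rho,s_1,s_2,s_3,s_4\in\N$:
\begin{equation}\label{eq:pell}
\begin{gathered}
v=1+s_1,\qquad p_Nu+s_2=p_{N-1}v,\qquad c_Nv=p_N(Kh+a)+\rho,\\
\rho+s_3=p_N-1,\qquad a+s_4=K-1.
\end{gathered}
\end{equation}

\begin{claim}\label{cl:pell}
Every solution of~\eqref{eq:pell} has $f(u,v)\ge1$. In the solutions with $f(u,v)=1$, the variable $a$ takes exactly the values $a_1,\dots,a_N$, and all variables are at most $R:=Kp_N^2$.
\end{claim}

\begin{proof}[Proof of the claim]
Since $f(v,Dv-u)=f(u,v)$, we have $f(p_{i-1},p_i)=1$ for all $i\ge1$. The function $\xi\mapsto f(\xi,1)$ is strictly decreasing for $0\le\xi\le1$, and it has the value $1/p_i^2$ at $p_{i-1}/p_i$. So these ratios are strictly increasing in $i$. The first two equations say that $v\ge1$ and $u/v\le p_{N-1}/p_N$. Thus the integer $f(u,v)=v^2f(u/v,1)$ is positive.

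Every pair with $0\le u<v$ and $f(u,v)=1$ has the form $(p_{i-1},p_i)$, by the classical descent. If $u=0$, then $v=1$. Otherwise, $u':=Du-v$ satisfies $u'v=u^2-1$. Hence $0\le u'<u$ and $f(u',u)=1$, and induction applies to $(u',u)$.

Such a pair obeys the bound on $u/v$ if and only if $i\le N$. In this case, it extends uniquely to a solution of~\eqref{eq:pell}. By~\eqref{eq:table}, this solution has $Kh+a=c_i$ and thus $a=a_i$. Since $0\le c_i<Kp_i$, all its entries are at most $R$.
\end{proof}

\emph{Construction.} There is one type for each of the nine variables. We take $\Theta$ items of type $a$ and $bR$ items of every other type. There are $b$ bins of the first kind. Their cost is $f(u,v)-1$ plus $D(bR)^2+2$ times the sum of the squared residuals of~\eqref{eq:pell}. There is one bin of the second kind, and its cost is its number of items of type $a$. Up to its constant term, which shifts the optimum by a known amount, every quadratic polynomial with integer coefficients is a valid bin cost.

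\emph{Correctness.} Every possible content has $f(u,v)\ge-D(bR)^2$. Together with Claim~\ref{cl:pell}, this shows that every bin has nonnegative cost. The total cost is zero if and only if the $b$ bins of the first kind hold solutions of~\eqref{eq:pell} with $f(u,v)=1$ and together hold all $\Theta$ items of type $a$. The other types are available in sufficient number, and their surplus goes to the last bin for free. Hence the optimum is zero if and only if the given instance is a yes-instance.
\end{proof}

\subsection{Local Search for Cluster Editing}

In \LSCE~\cite{GMNW23,GMS25}, the input is an $n$-vertex graph, a labeling $\chi\colon V\to[1,n]$ whose classes are the clusters, and a radius $k$. The question is whether the score can be increased by changing at most $k$ labels. Theorem~\ref{thm:ce} solves the \emph{permissive} version, in which any better solution may be returned. We show that the version with a strict radius is hard. Separations of this sort are known for \textsc{Vertex Cover} and the parameter $k$~\cite{GKOSS12}.

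\begin{theorem}\label{thm:ls}
\LSCE is W[1]-hard for $\nd$, and it cannot be solved in $n^{o(\nd)}$ time unless the ETH fails.
\end{theorem}

\begin{proof}
We reduce from \UBP. Let $\Theta:=\kappa B=\sum_ia_i$.

\textbf{Intuition:} Three large cliques form a switch with two positions. The initial solution is best possible for one position, and the other position is better by exactly one. Changing the position forces a rearrangement of the remaining clusters, which is cheap only if it follows a packing.

\textbf{Construction:} We first create independent sets of \emph{small} vertices. For $j\in[1,\kappa]$, there are sets $P_j$, $Q_j$, and $Z_j$ of sizes $\Theta$, $\Theta-B$, and $B$. There are also sets $Y_P$ and $Y_Q$ of sizes $\kappa\Theta$ and $\kappa(\Theta-B)$. We join $P_j$ completely to $Q_j\cup Z_j\cup Y_P$, and $Q_j$ completely to $Y_Q$. The small vertices induce a bipartite graph.

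Let $Y:=Y_P\cup Y_Q$ and $Z:=\bigcup_jZ_j$. Both sets are independent, $|Y|=(2\kappa-1)\Theta$, and $|Z|=\Theta$. The number of small vertices is $N:=(4\kappa-1)\Theta$. With $\gamma:=2N^2$, we define the integers
\[
s_Y:=(\gamma+1)|Y|-\binom{|Y|}{2}+\frac{N-|Y|}{2},\qquad
s_Z:=\gamma|Z|-\binom{|Z|}{2}+\frac{N-|Z|}{2},
\]
and $r:=s_Y-s_Z-1$ and $M:=10(r+N)$. Since $|Y|-|Z|\ge2$ and $N\ge7$, we have $r\ge2\gamma-N^2\ge\gamma+2N+1$.

We add three cliques. The clique $W_Y$ has $2M+\gamma+1$ vertices, of which $M+\gamma+1$ are joined completely to $Y$. The clique $W_Z$ has $2M+\gamma$ vertices, of which $M+\gamma$ are joined completely to $Z$. The clique $R$ has $r$ vertices and is joined completely to $W_Y\cup W_Z$. The graph has polynomial size and $\nd\le3\kappa+7$.

The labeling $\chi$ has the following clusters:
\begin{itemize}
\item $W_Y\cup R$ and $W_Z\cup Z$;
\item for each $i\in[1,m]$, a cluster $C_i$ with $a_i$ vertices of every $P_j$ and $\kappa a_i$ vertices of $Y_P$;
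\item for each $j\in[1,\kappa]$, a cluster consisting of $Q_j$ and $\Theta-B$ vertices of $Y_Q$.
\end{itemize}
We set $k:=r+|Y|+|Z|+(\kappa-1)\Theta$. Note that $k<M$.

\begin{claim}\label{cl:switch}
A clustering has a larger score than $\chi$ if and only if $W_Y\cup Y$ and $W_Z\cup R$ are clusters and every other cluster induces a complete bipartite graph with sides of equal size.
\end{claim}

\begin{proof}[Proof of the claim]
Consider an optimal clustering. Two vertices with the same closed neighborhood share a cluster. Otherwise, moving the first to the second and moving the second to the first would change the score by amounts that add up to $2$. So $R$ is not split, and neither are the two parts of $W_Y$ and the two parts of $W_Z$.

If $W_Y$ or $W_Z$ is split, or if they meet a common cluster, then the pairs inside $W_Y\cup W_Z$ contribute at least $M^2$ less than in the clustering that consists of $W_Y$, $W_Z$, and singletons. The number of other pairs is at most $(r+N)n\le43(r+N)^2<M^2$. So $W_Y$ and $W_Z$ are contained in two different clusters. One of these contains $R$, since otherwise moving $R$ to $W_Y$ would gain at least $r(|W_Y|-N)>0$.

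For a small vertex $v$, consider the contribution of its pairs with the clique vertices in its cluster. It is at least $\gamma\ge2N$ if $v\in Y$ and the cluster contains $W_Y$ but not $R$, or if $v\in Z$ and the cluster contains $W_Z$ but not $R$. It is $0$ if the cluster has no clique vertices, and at most $-2N$ in all other cases. The pairs of $v$ with small vertices contribute less than $N$ in absolute value. Since moving $v$ does not increase the score, the two clusters with clique vertices are either $W_Y\cup R$ and $W_Z\cup Z$, or $W_Y\cup Y$ and $W_Z\cup R$.

A cluster of small vertices with $p$ and $p'$ vertices on the two sides of the bipartition has score at most
\[
pp'-\binom{p}{2}-\binom{p'}{2}=\frac{p+p'-(p-p')^2}{2}\le\frac{p+p'}{2}.
\]
It attains $(p+p')/2$ if and only if it is complete bipartite with $p=p'$.

Let $s^*$ be the number of edges inside the three cliques. In the first case, the score is at most $s^*+r|W_Y|+s_Z$, which is the score of $\chi$. In the second case, it is at most $s^*+r|W_Z|+s_Y$, with equality exactly for the clusterings in the claim. Such clusterings exist, since $|P_j|=|Q_j\cup Z_j|$. The second value exceeds the first by $s_Y-s_Z-r=1$. Thus, a clustering improves on $\chi$ if and only if it is optimal, and the claim follows.
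\end{proof}

\textbf{Correctness:} $(\Rightarrow)$ Suppose that a packing puts $a_i$ into group $j(i)$. Every group has sum exactly $B$. We flip $Y$ to the label of $W_Y$, and $R$ to the label of $W_Z$. The cluster $C_i$ keeps its $a_i$ vertices of $P_{j(i)}$ and receives $a_i$ vertices of $Z_{j(i)}$. The other $\Theta-B$ vertices of each $P_j$ are flipped to the label of $Q_j$. These are $k$ flips, and the result is improving by Claim~\ref{cl:switch}.

$(\Leftarrow)$ Let $\chi'$ be an improving labeling within $k$ flips. It has the form given in Claim~\ref{cl:switch}. Since $k<M$, the cliques $W_Y$ and $W_Z$ keep their labels. Hence all of $R\cup Y\cup Z$ is flipped, and at most $(\kappa-1)\Theta$ flips remain.

No cluster of $\chi'$ meets two of the sets $P_j$, because they lie in different components of the graph on the small vertices outside $Y$. So at least $(\kappa-1)a_i$ vertices of $C_i\setminus Y$ are flipped for every $i$, which uses up the budget. Consequently, $C_i$ keeps all its $a_i$ vertices of one set $P_{j(i)}$, and no vertex of any $Q_j$ is flipped.

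The cluster of $Q_j$ has sides of equal size, so it contains at least $\Theta-B$ vertices of $P_j$. Its label is not the label of any $C_i$. Therefore $\sum_{i:\,j(i)=j}a_i\le B$ for all $j$, and we have found a packing.
\end{proof}

\subsection{Nash Social Welfare}

In \NSW, explicitly listed items are allocated to agents with additive utilities, and the product of the utilities of the agents is to be maximized. Two items have the same type if every agent values them equally. With binary item multiplicities, the problem is NP-hard for three types; see~\cite{NE26}, which also describes an earlier hardness proof for seven types that adapts~\cite{KZ20}. These results concern a succinct encoding and do not by themselves answer the question of~\cite{GMS25}. A short argument based on the same scheduling reduction does.

\begin{theorem}\label{thm:nsw}
\NSW is W[1]-hard for the number $\tau$ of item types, and it cannot be solved in $|I|^{o(\tau)}$ time unless the ETH fails. This holds even if all utilities are encoded in unary.
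\end{theorem}

\begin{proof}
Kouteck\'y and Zink~\cite[Lemmas~12 and~15 of the arXiv version]{KZ20} transform an instance of \UBP in polynomial time into machines with capacities $c_1,\dots,c_m$ and polynomially many jobs of at most $3\kappa$ distinct sizes. All sizes and capacities are polynomially bounded positive integers. The given instance is a yes-instance if and only if the jobs can be distributed such that every machine $i$ has load exactly $c_i$. We may assume that the total size of the jobs is $P:=\sum_ic_i$, since otherwise the answer is no.

Let $M:=6mP$. We create one agent for every machine and one item for every job, which all agents value at its size. We add $m$ \emph{anchor} items, each of which agent $i$ values at $M-c_i$. There are at most $3\kappa+1$ types.

If every agent receives one anchor, then the utilities add up to $mM$. By the inequality of arithmetic and geometric means, their product is at most $M^m$, with equality if and only if every agent $i$ receives jobs of total size $c_i$.

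Suppose instead that $\nu\ge1$ agents receive no anchor. Each of them has utility at most $P$. An agent with $h\ge1$ anchors has utility at most $2^{h-1}(M+P)$, and the exponents $h-1$ add up to $\nu$. So the product is at most
\[
(2P)^\nu(M+P)^{m-\nu}\le M^m\cdot\frac{2P}{M}\cdot\Bigl(1+\frac{P}{M}\Bigr)^m\le M^m\cdot\frac{\exp(1/6)}{3}<M^m.
\]
Hence the product $M^m$ is attainable if and only if the given instance is a yes-instance.
\end{proof}

\section{Discussion}

We showed that nonconvex quadratic costs and an unbounded number of bins can be handled together in FPT time. For \MC and \CE, few types therefore suffice to compute a global optimum, and no search radius is needed in the parameter. For \CE, restricting the search to a given radius even makes the problem harder.

Several questions remain. Our running time is doubly exponential in the parameter, so it does not replace the algorithms of~\cite{GMS25} for small radii. Is a single-exponential dependence on $\nd$ possible for the two graph problems? Theorem~\ref{thm:pell} uses exponentially many items, and we do not know whether the \PBP with explicitly listed items and arbitrary pair costs is FPT for $\tau+\sigma$. Our bins also have no capacities, since Lemmas~\ref{lem:structure} and~\ref{lem:prices} use that a bin can gain or lose one item of each type that it contains. It would be interesting to know which constraints on single bins can be added. Finally, does Theorem~\ref{thm:ls} also hold for the local search version of \MC?

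\begin{thebibliography}{99}\small

\bibitem{AH26a} C.~Ari and R.~Hildebrand. Curvature batching for integer and mixed-integer quadratic programming. arXiv:2604.04851, 2026.

\bibitem{AH26b} C.~Ari and R.~Hildebrand. Bounded integer quadratic programming through parallelepiped covers and discrete convic optimization. arXiv:2609.17889, 2026.

\bibitem{BDW26} K.~Bringmann, A.~D\"urr, and K.~W\c{e}grzycki. Tight (S)ETH-based lower bounds for pseudopolynomial algorithms for bin packing and multi-machine scheduling. arXiv:2603.12999, 2026.

\bibitem{D12} D.~Dadush. \emph{Integer Programming, Lattice Algorithms, and Deterministic Volume Estimation}. PhD thesis, Georgia Institute of Technology, 2012.

\bibitem{ES06} F.~Eisenbrand and G.~Shmonin. Carath\'eodory bounds for integer cones. \emph{Operations Research Letters} 34(5), 2006.

\bibitem{FFLRSV12} M.~R. Fellows, F.~V. Fomin, D.~Lokshtanov, F.~Rosamond, S.~Saurabh, and Y.~Villanger. Local search: Is brute-force avoidable? \emph{Journal of Computer and System Sciences} 78(3), 2012.

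\bibitem{FGLS14} F.~V. Fomin, P.~A. Golovach, D.~Lokshtanov, and S.~Saurabh. Almost optimal lower bounds for problems parameterized by clique-width. \emph{SIAM Journal on Computing} 43(5), 2014.

\bibitem{GMNW23} J.~Garvardt, N.~Morawietz, A.~Nichterlein, and M.~Weller. Graph clustering problems under the lens of parameterized local search. In \emph{Proc.\ IPEC}, 2023.

\bibitem{GKOSS12} S.~Gaspers, E.~J. Kim, S.~Ordyniak, S.~Saurabh, and S.~Szeider. Don't be strict in local search! In \emph{Proc.\ AAAI}, 2012.

\bibitem{GKK22} T.~Gaven\v{c}iak, M.~Kouteck\'y, and D.~Knop. Integer programming in parameterized complexity: Five miniatures. \emph{Discrete Optimization} 44, 2022.

\bibitem{GR20} M.~X. Goemans and T.~Rothvoss. Polynomiality for bin packing with a constant number of item types. \emph{Journal of the ACM} 67(6), 2020.

\bibitem{GLS88} M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.

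\bibitem{GMS25} N.~Gr\"uttemeier, N.~Morawietz, and F.~Sommer. Fantastic flips and where to find them: A general framework for parameterized local search on partitioning problems. In \emph{Proc.\ WADS}, 2025. Full version: arXiv:2506.24001.

\bibitem{H26} A.~Herrmann. Integer quadratic programming is W[1]-hard parameterized by the number of variables. arXiv:2608.17818, 2026.

\bibitem{JKMS13} K.~Jansen, S.~Kratsch, D.~Marx, and I.~Schlotter. Bin packing with fixed number of bins revisited. \emph{Journal of Computer and System Sciences} 79(1), 2013.

\bibitem{JOS26} K.~Jansen, F.~Ohnesorge, and B.~Schumacher. A constructive FPT algorithm for integer cone optimization with convex costs. arXiv:2609.31328, 2026.

\bibitem{KKLMO23} D.~Knop, M.~Kouteck\'y, A.~Levin, M.~Mnich, and S.~Onn. High-multiplicity $N$-fold IP via configuration LP. \emph{Mathematical Programming} 200, 2023.

\bibitem{KK26} T.~Koana and S.~Kumabe. High-multiplicity bin packing is FPT. arXiv:2609.16923, 2026.

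\bibitem{K13} M.~Kouteck\'y. \emph{Solving Hard Problems on Neighborhood Diversity}. Master's thesis, Charles University, 2013.

\bibitem{KZ20} M.~Kouteck\'y and J.~Zink. Complexity of scheduling few types of jobs on related and unrelated machines. In \emph{Proc.\ ISAAC}, 2020. Full version: arXiv:2009.11840.

\bibitem{LLL25} M.~Lafond, A.~L\'opez S\'anchez, and W.~Luo. Cluster editing on cographs and related classes. In \emph{Proc.\ STACS}, 2025.

\bibitem{L12} M.~Lampis. Algorithmic meta-theorems for restrictions of treewidth. \emph{Algorithmica} 64(1), 2012.

\bibitem{L15} D.~Lokshtanov. Parameterized integer quadratic programming: Variables and coefficients. arXiv:1511.00310, 2015.

\bibitem{L75} G.~S. Lueker. Two NP-complete problems in nonnegative integer programming. Technical Report 178, Princeton University, 1975.

\bibitem{NE26} T.~T. Nguyen and K.~Elbassioni. Maximizing $p$-mean social welfare in the high-multiplicity setting: Few agent types and few item types. arXiv:2610.04417, 2026.

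\bibitem{Z17} K.~Zemmer. \emph{Integer Polynomial Optimization in Fixed Dimension}. PhD thesis, ETH Z\"urich, 2017.

\end{thebibliography}
\end{document}
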